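# Independent Increments and Exact Inference in Hierarchies of Random Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that independence of increments decides whether exact inference is tractable in a broad class of deep hierarchies of random measures. In this class the root is a Gibbs-type or stable-beta process, and each measure is drawn from its parent by an *urn kernel*, a rule with polynomial moments such as the beta, Dirichlet or Pitman–Yor process. The problem is to compute a joint moment of the weights at the leaves to a requested number of digits. This moment is the marginal likelihood in a species sampling model, and its analog for presence-only data in a feature model. For a hierarchy of three or more levels built from one kernel, the problem takes polynomial time if the kernel has independent increments and is #P-hard if it does not. With two levels it is #P-hard for every species sampling kernel with infinitely many atoms except the Dirichlet process. In particular, the likelihood of a three-level hierarchical Dirichlet process is #P-hard even when every word is observed, whereas that of a hierarchical beta process can be computed in polynomial time on any tree.

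## 1 Introduction

A nonparametric hierarchy places a random measure at each node of a tree and centers it on the measure at the parent. With Dirichlet processes this gives the hierarchical Dirichlet process [18]. Other random probability measures give hierarchical Pitman–Yor language models [16], hierarchies of normalized random measures [4] and hierarchical species sampling models [1]. The marginal likelihoods of these models are known as sums over latent table counts [1, 4, 6]. The sums have exponentially many terms, and in practice they are handled by simulation. A long formula, however, does not show that a short one is impossible.

Thibaux and Jordan [19] made the same construction with the beta process [10], obtaining a model for documents viewed as sets of words. They gave Monte Carlo algorithms for it, and in closing they named independent increments as a possible advantage of the beta process over the Dirichlet process. Later work has used this property to simplify posterior distributions [5, 11]. It is natural to ask whether the advantage is real, or whether a better algorithm would remove it.

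We answer this question for exact inference, by which we mean computation in time polynomial in the size of the data and in the number of digits requested. We work with the hierarchies defined in Secs. 2 and 3, which are built from urn kernels and a Gibbs-type or stable-beta root. The root counts as the first level. There are three main results.

1. We classify these hierarchies (Theorem 1). If one kernel is used throughout and there are at least three levels, the joint moments of the leaf weights can be computed in polynomial time when the kernel has independent increments, and are #P-hard otherwise. The theorem also covers two levels, and kernels that vary with the level. The hardness half, proved in Secs. 5 and 6, is the main contribution.
2. In Sec. 7 we obtain a computational characterization of the Dirichlet process. Among species sampling kernels with infinitely many atoms, it is the only one that escapes #P-hardness at two levels. None escapes at three.
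3. In Sec. 4 we compute the likelihood of the hierarchical beta process exactly, on any tree, including the contribution of the infinitely many unseen words.

Hardness is known for related models with hidden assignments, such as latent Dirichlet allocation [15]. In our species sampling instances every observation is seen, and the difficulty comes only from the dependence between atoms. To our knowledge, no such classification has been published for nonparametric hierarchies.

## 2 Urn kernels

All random measures below are finite and discrete, with weights in $(0,1]$. We call their atoms *words*. We write $(x)_n=x(x+1)\cdots(x+n-1)$, and for vectors $x^n=\prod_w x_w^{n_w}$ and $|n|=\sum_w n_w$.

**Definition.** A *kernel* is a rule that, given $B=\sum_i b_i\delta_{\omega_i}$, draws $A=\sum_i a_i\delta_{\omega_i}$ with every $a_i\in(0,1]$ almost surely. A *hazard kernel* accepts every $B$. A *normalized kernel* accepts and returns probability measures.

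A kernel is an *urn kernel* if for each vector $n=(n_1,\dots,n_k)$ of positive integers there is a polynomial $F_n$ with the following properties. For any $k$ distinct words, with weights $x_1,\dots,x_k$ in $B$ and $a_1,\dots,a_k$ in $A$,

$$E(a^n\mid B)=x_1\cdots x_k\,F_n(x_1,\dots,x_k). \tag{1}$$

Moreover:

- $F_{(1)}=1$, so that $E(A\mid B)=B$;
- $F_n$ has nonnegative coefficients and degree at most $n_w-1$ in $x_w$;
- the constant term of $F_n$ and its coefficient of $\prod_w x_w^{n_w-1}$ are positive.

These conditions describe restaurant and buffet schemes, in which each observation either copies an earlier one or consults the parent. The two extreme coefficients correspond to consulting the parent once per word and once per observation.

We identify the kernel with the linear operator $T$ on polynomials that sends $x^n$ to the right side of Eq. (1). Variables with exponent zero are ignored, and $T1=1$.

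**Definition.** A polynomial is a *product* if it has the form $\prod_w f_w(x_w)$. A kernel is *separable* if every $Tx^n$ is a product. It has *independent increments* if, for every $B$, the weights $a_i$ are independent.

With independent increments, $T$ acts on each variable separately, so it maps products to products. In particular it is separable.

**Examples.** The *beta kernel* $A\sim\mathrm{BP}(c,B)$ draws independent weights $a_i\sim\mathrm{Beta}(cb_i,c(1-b_i))$. The *Dirichlet kernel* draws $A\sim\mathrm{DP}(c,B)$. Their operators are, respectively,

$$Tx^n=\prod_w\frac{(cx_w)_{n_w}}{(c)_{n_w}}\qquad\text{and}\qquad Tx^n=\frac{1}{(c)_{|n|}}\prod_w (cx_w)_{n_w}. \tag{2}$$

Both are separable. They differ only in their denominators.

A *species sampling kernel* draws $A=\sum_jP_j\delta_{Y_j}$, where the $Y_j$ are independent draws from $B$ and $(P_j)$ is an independent random sequence with sum one. We always assume that infinitely many $P_j$ are positive. Let $p$ be the partition probability function of $(P_j)$; see [13]. It is strictly positive, and

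$$Tx^n=\sum_{\pi_1,\dots,\pi_k}p(\pi_1\cup\dots\cup\pi_k)\prod_w x_w^{\#\pi_w}, \tag{3}$$

where $\pi_w$ ranges over the partitions of the $n_w$ observations of word $w$ and $\#\pi_w$ is its number of blocks. This is a normalized urn kernel. The Dirichlet and Pitman–Yor processes are special cases.

Using an independent copy of $(P_j)$ and independent coin flips for each word gives the generalized beta process of Roy [14]. This is a hazard urn kernel with independent increments. It has the same one-word moments as Eq. (3).

## 3 The inference problem

Fix a number of levels $L\ge2$ and urn kernels $T_2,\dots,T_L$, either all normalized or all hazard kernels. On a rooted tree whose leaves are at level $L$, draw a measure $B$ at the root. At each node $v$ of level $\ell\ge2$, draw $A_v$ from the measure at its parent using $T_\ell$, with independent randomness at different nodes.

**The root.** For a vector $t$ of $K$ positive integers let

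$$q(t)=E\sum_{\omega_1,\dots,\omega_K\text{ distinct}}\ \prod_w B(\{\omega_w\})^{t_w}.$$

We allow two families of roots:

$$q(t)=V_{|t|,K}\prod_w(1-\sigma)_{t_w-1}\qquad\text{or}\qquad q(t)=\prod_w\gamma\,\frac{(1-\sigma)_{t_w-1}}{(1+c)_{t_w-1}}. \tag{4}$$

The first consists of the discrete random probability measures of *Gibbs type* [9], with $\sigma<1$ and $V_{j,K}>0$ for all $j\ge K\ge1$. It contains the Dirichlet and Pitman–Yor processes. The second consists of the *stable-beta processes* [17], with $0\le\sigma<1$, $c>-\sigma$ and mass $\gamma>0$. The beta process is the case $\sigma=0$. A normalized hierarchy has a root of the first kind.

**The data.** The input is a tree together with a count $n_{vw}\ge0$ for each leaf $v$ and each of $K$ words $w$. Every word has at least one positive count. Counts are written in unary, as they are when the observations are listed, and $N$ is the size of the input. We want

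$$Z=E\sum_{\omega_1,\dots,\omega_K\text{ distinct}}\ \prod_{v,w}A_v(\{\omega_w\})^{n_{vw}}. \tag{5}$$

In a normalized hierarchy, $Z$ is the marginal likelihood, that is, the probability of the observed pattern of ties among samples from the leaves. In a hazard hierarchy, a document at leaf $v$ contains each word $\omega$ independently with probability $A_v(\{\omega\})$. There $Z$ is the expected number of $K$-tuples of distinct words that appear in specified documents, nothing being recorded about absences.

**Definition.** *Exact inference* is the problem of computing $Z$ with relative error $\varepsilon$. It is *tractable* if this can be done in time polynomial in $N$ and $\log(1/\varepsilon)$.

We assume throughout that the model itself can be evaluated. The parameters $\sigma,c,\gamma$ in Eq. (4) are rational. Each $V_{j,K}$, and each coefficient of $F_n$, can be approximated by a fraction with relative error $\varepsilon$, in time polynomial in $\log(1/\varepsilon)$ and in $j$ or $|n|$. In particular $|\log V_{j,K}|$ is bounded by a polynomial in $j$. These assumptions hold for beta, Dirichlet and Pitman–Yor processes with rational parameters.

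**Theorem 1.** *Fix a hierarchy as above. If $T_2,\dots,T_{L-1}$ have independent increments and $T_L$ is separable, exact inference is tractable. In every other case it is #P-hard under polynomial-time Turing reductions.*

*In particular, if $L\ge3$ and one kernel is used at every level below the root, exact inference is tractable when that kernel has independent increments and #P-hard when it does not.*

**Messages.** Fix $K$ distinct words. For a node $v$ other than the root, condition on the measure at its parent, and take the expectation of the factors of Eq. (5) that belong to the subtree of $v$. By Eq. (1) and conditional independence, the result is a polynomial $M_v$ in the parent's weights. We call it the *message* of the subtree. It satisfies

$$M_v=T_Lx^{n_v}\ \text{ at a leaf},\qquad M_v=T_\ell\prod_{u\text{ child of }v}M_u\ \text{ at level }\ell<L. \tag{6}$$

To obtain $Z$, multiply the messages of level 2 and replace each monomial $x^t$ by $q(t)$.

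A subtree containing words $1,\dots,k$ has a message of the form $x_1\cdots x_kF(x)$, where $F$ has nonnegative coefficients and $F(0)>0$. This follows by induction from Eq. (6).

Two small subtrees will be used repeatedly. A *single* is a path ending in a leaf with one observation. Its message is $x_w$. A *pair* at level $\ell$ is a node above two singles of the same word, or a leaf with count two if $\ell=L$. Its message is $T_\ell x_w^2$, a positive multiple of $x_w(1+r_\ell x_w)$ for a constant $r_\ell>0$.

## 4 An algorithm for independent increments

### 4.1 The tractable case of Theorem 1

Since $T_L$ is separable, each leaf message is a product. Its factors can be read from the coordinate axes, because $F_n(x)=F_n(0)^{1-k}\prod_wF_n(0,\dots,x_w,\dots,0)$. Multiplication preserves products, and so do $T_{L-1},\dots,T_2$. We can therefore evaluate Eq. (6) while storing only $K$ univariate polynomials of degree at most $N$ per node.

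At the root we obtain $\prod_wf_w(x_w)$, with $f_w(x)=\sum_{t\ge1} f_{w,t}x^t$. For a stable-beta root, $Z$ is a product of $K$ sums of length at most $N$. For a Gibbs-type root,

$$Z=\sum_jV_{j,K}\,[z^j]\prod_w\sum_{t\ge1}f_{w,t}\,(1-\sigma)_{t-1}\,z^t,$$

where $[z^j]$ extracts a coefficient.

This takes polynomially many additions, multiplications and divisions of nonnegative numbers. Apart from rounding, each operation at most doubles the largest error in the logarithms of the nonzero quantities. Floating-point arithmetic with polynomially many digits is therefore enough. ∎

### 4.2 The hierarchical beta process

For beta kernels the same idea handles complete documents, with the depth and all concentration parameters given in the input. Let the root be a beta process with a continuous base measure of mass $\gamma$. Give every node $v$ a rational concentration $c_v>0$, and let $T_v x^j=(c_vx)_j/(c_v)_j$. Place $D$ documents at the leaves. Each word then has a *pattern* $z\in\{0,1\}^D$ recording which documents contain it.

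For a pattern $z$, start at each leaf from $x^{i}(1-x)^{j}$, where $i$ of its documents contain the word and $j$ do not. Run Eq. (6) in this one variable, applying $T_v$ at every node, the root included. Let $\lambda(z)$ be the coefficient of $x$ in the result.

**Theorem 2.** *The probability that exactly $K_z$ words have pattern $z$, for every $z\neq0$, is*

$$e^{\gamma\lambda(0)}\prod_{z\ne0}\frac{(\gamma\lambda(z))^{K_z}}{K_z!}. \tag{7}$$

*Each $\lambda(z)$ is rational. It is computed exactly with $O(D^2)$ operations per node, on numbers of polynomial length.*

*Proof.* Let $f_z$ be the polynomial to which the root operator is applied. Then $f_z(b)$ is the probability of pattern $z$ for a word of root weight $b$. The operators preserve constant terms, so $f_z(0)=0$ for $z\ne0$.

Let $c$ be the root concentration. The root weights form a Poisson process of intensity $\gamma\nu$, where $\nu(db)=c\,b^{-1}(1-b)^{c-1}db$. For $j\ge1$,

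$$\int b^j\,\nu(db)=\frac{c\,(j-1)!}{(c)_j}=[x]\,\frac{(cx)_j}{(c)_j}.$$

Hence $\int f_z\,d\nu=\lambda(z)$ for $z\ne0$. By the marking theorem, the $K_z$ are independent Poisson variables with means $\gamma\lambda(z)$. Since $\sum_zf_z=1$, we have $\sum_z\lambda(z)=0$. The total mean is thus $-\gamma\lambda(0)$, which gives Eq. (7).

Horner's rule applies $T_v$ in $O(D^2)$ operations, and the multiplications cost no more. If $c_v=u_v/u'_v$ with integers $u_v,u_v'$, then $\prod_v\prod_{i<D}(u_v+iu'_v)$ is a common denominator for all messages. The sum of the absolute values of the coefficients of a message is at most $2^D$, because $T_v$ does not increase this sum. ∎

Only the zero pattern and the observed patterns are needed in Eq. (7). The predictive probabilities used for classification in [19] follow from ratios of such likelihoods.

The algorithms of this section are elementary. Passing polynomials along a tree is familiar from population genetics [2], and marginal distributions for two-level hierarchical Indian buffet processes are derived in [11]. We now show that the conditions of Sec. 4.1 cannot be relaxed.

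## 5 Connection to perfect matchings

**Proposition 3.** *If some subtree whose top node is at level 2 has a message that is not a product, then exact inference is #P-hard.*

We reduce from counting the perfect matchings of a bipartite graph, which is #P-hard [20]. Call the given subtree the *gadget*. It is fixed, so its size and coefficients are constants of the reduction.

### 5.1 Encoding a graph

Write the message of the gadget as a positive multiple of $x_1\cdots x_kF(x)$ with $F(0)=1$. Let $f_w(x_w)$ be the restriction of $F$ to the $w$th axis. The power series $F/\prod_wf_w$ equals $1$ on every axis, but is not identically $1$. Let $\eta x^\alpha$, with $\eta\ne0$, be a nonconstant term of least total degree. At least two entries of $\alpha$ are positive, and we number the words so that $\alpha_1\ge1$. Up to monomials that do not divide $x^\alpha$,

$$F\equiv f_1(x_1)\cdots f_k(x_k)+\eta\,x^\alpha. \tag{8}$$

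Let $G$ be a bipartite graph with $J$ vertices on each side. Give each left vertex one word, of type $1$. Give each right vertex $k-1$ words, of types $2,\dots,k$. For a word $w$ of type $i$, put $d_w=\alpha_i$ and $f_w=f_i$. Add $k$ *dummy* words, one of each type, with $d_w=0$. There are $K=kJ+k$ words in all.

For every left vertex $i$ and right vertex $j$, attach two copies of the gadget to the root.

- If $ij$ is an edge, one copy uses the words of $i$ and $j$. The other uses only dummies.
- If $ij$ is not an edge, one copy uses the word of $i$ and the other uses the words of $j$. Both are completed with dummies.

Also attach $m$ pairs for each word that is not a dummy, where $0\le m\le J|\alpha|$, and write $r=r_2$. The product of all these messages is a known constant, times a monomial, times a polynomial $P_{G,m}$. Here $P_{G,m}$ is the product of the copies of $F$ and of the factors $(1+rx_w)^m$.

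Discard the monomials that do not divide $x^d$. This sets the dummies to zero. By Eq. (8), each choice of $i$ and $j$ contributes the product of $f_w$ over the words of $i$ and $j$. If $ij$ is an edge, it has the additional term $\eta\prod x_w^{d_w}$, taken over the same words.

The product of two such additional terms is discarded when the edges share a vertex, because both $\alpha_1$ and $(\alpha_2,\dots,\alpha_k)$ are nonzero. Once $x_w^{d_w}$ is present, only the constant terms of the other factors in $x_w$ survive. Therefore

$$P_{G,m}\equiv\sum_{\mu}\eta^{|\mu|}\prod_{w\text{ covered}}x_w^{d_w}\prod_{w\text{ uncovered}}f_w(x_w)^J(1+rx_w)^m. \tag{9}$$

The sum is over all matchings $\mu$ of $G$. The products omit the dummies, and a word is covered if $\mu$ covers its vertex.

### 5.2 Truncation at the root

The root gives positive weight to monomials of every degree, so it does not discard anything by itself. We make it do so by continuing the number of observations to negative values.

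**Lemma 4.** *For each $J$ there is a linear functional $\mathcal L$, independent of $G$ and $m$, with the following properties.*

1. *$\mathcal L(x^e)=0$ unless $x^e$ divides $x^d$.*
2. *$|\mathcal L(x^d)|\ge2^{-\mathrm{poly}(J)}$, and $|\mathcal L(x^e)|\le2^{\mathrm{poly}(J)}$ for all $e$.*
3. *$\mathcal L$ is invariant under permutations of the words that preserve $d$.*
4. *With an oracle for exact inference, $\mathcal L(P_{G,m})$ can be computed with additive error $\varepsilon$ in time polynomial in $J$ and $\log(1/\varepsilon)$.*

*Proof.* Write $P_{G,m}=\sum_eP_ex^e$, and let $S=\mathrm{poly}(J)$ bound its degree for all $G$ and $m$. For an integer $t$, attach singles to the root until each word $w$ occurs in exactly $t-d_w$ subtrees of level 2. This is possible for all $t\ge t_0$, where $t_0=\mathrm{poly}(J)$ does not depend on $G$ or $m$. Up to a known constant, the product of the messages is now $P_{G,m}\prod_wx_w^{t-d_w}$. With $y=t-\sigma$ we have

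$$(1-\sigma)_{t-d_w+e_w-1}=(1-\sigma)_{t-d_w-1}\,(y-d_w)_{e_w}.$$

*Gibbs-type root.* Let $t$ range over $t_0,\dots,t_0+S$, and put $R=K(t_0+S)+1$. Add one new word, occurring in $R-\sum_w(t-d_w)\ge1$ singles. Its purpose is to make the first index of $V$ independent of $t$. By Eq. (4), $Z$ is a known positive multiple of

$$\sum_eP_e\,V_{R+|e|,K+1}\prod_w(y-d_w)_{e_w}.$$

This is a polynomial in $y$ of degree at most $S$. We interpolate it and evaluate it at $y=0$. The result is $\mathcal L(P_{G,m})$, where

$$\mathcal L(x^e)=V_{R+|e|,K+1}\prod_w(-d_w)_{e_w}.$$

For integers $d,e\ge0$ we have $(-d)_e=0$ if $e>d$, and $(-d)_d=\pm d!$. Properties 1–3 follow.

*Stable-beta root.* Let $\tau=c+\sigma>0$. Now $Z$ is a known positive multiple of

$$\sum_eP_e\prod_w\frac{(y-d_w)_{e_w}}{(y-d_w+\tau)_{e_w}}. \tag{10}$$

Multiplication by $\prod_w(y-d_w+\tau)_S$ turns this into a polynomial of degree at most $KS$. So $KS+1$ values of $t$ determine Eq. (10) as a rational function of $y$.

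If $\tau$ is not an integer, evaluate it at $y=0$. This gives $\mathcal L(x^e)=\prod_w(-d_w)_{e_w}/(\tau-d_w)_{e_w}$, which has properties 1–3.

If $\tau$ is an integer, use the identity $(z)_e/(z+\tau)_e=(z)_\tau/(z+e)_\tau$. Multiply Eq. (10) by $\prod_w\big(y/(y-d_w)_\tau\big)$ and take the constant term of the Laurent expansion at zero. This gives

$$\mathcal L(x^e)=\prod_w\lim_{y\to0}\frac{y}{(y-d_w+e_w)_\tau}.$$

Each denominator has at most a simple zero, so each limit is finite. The limit is $0$ if $e_w>d_w$ and $1/(\tau-1)!$ if $e_w=d_w$. Properties 1–3 follow again.

In every case $\mathcal L(P_{G,m})$ is a linear combination of polynomially many values of $Z$, on inputs of polynomial size. The coefficients can be approximated in polynomial time. Both they and these values of $Z$ are at most $2^{\mathrm{poly}(J)}$ in absolute value. This proves property 4. ∎

### 5.3 Recovering the matchings

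Let $Q_s$ be the number of matchings of $G$ with $s$ edges. Apply $\mathcal L$ to Eq. (9). By property 3, the contribution of a matching depends only on its size, so

$$\mathcal L(P_{G,m})=\sum_{s=0}^JQ_s\,\Psi_s(m), \tag{11}$$

where the $\Psi_s$ do not depend on $G$.

The coefficient of $x^j$ in $(1+rx)^m$ is a polynomial in $m$ with leading term $(rm)^j/j!$. By property 1, only $j\le d_w$ matters for word $w$. Hence $\Psi_s$ is a polynomial of degree exactly $(J-s)|\alpha|$, with leading coefficient

$$\eta^s\,\mathcal L(x^d)\left(\prod_{i=1}^k\frac{r^{\alpha_i}}{\alpha_i!}\right)^{J-s}\ne0. \tag{12}$$

The values at $m=0,\dots,J|\alpha|$ determine the polynomial in Eq. (11). We first compute it for the graphs consisting of $j$ disjoint edges, $j=0,\dots,J$. These have $Q_s=\binom js$, so binomial inversion yields every $\Psi_s$.

We then compute it for $G$. The degrees of $\Psi_0,\dots,\Psi_J$ are strictly decreasing, so comparing coefficients gives $Q_0,Q_1,\dots,Q_J$ in turn. All numbers involved are at most $2^{\mathrm{poly}(J)}$ in absolute value, and the divisors in Eq. (12) are at least $2^{-\mathrm{poly}(J)}$ in absolute value. With polynomially many digits, each $Q_s$ can therefore be rounded to the correct integer before the next is computed. The last one, $Q_J$, is the number of perfect matchings. This proves Proposition 3. ∎

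Interpolation is a standard tool in counting reductions [21], and product conditions separate easy from hard cases in the dichotomies of [3, 7]. Those theorems concern variables with finitely many values. Here the variables are continuous weights, which may also be dependent under the root law. Lemma 4 is what reduces them to a finite problem.

## 6 Three or more levels

A separable kernel sends monomials to products. In the interior of a tree it also receives polynomials that are not monomials. The next lemma shows that preserving a few more products already forces independence.

**Lemma 5.** *Let $T$ be an urn kernel and $r>0$. Suppose that $T\prod_{w=1}^k g_w(x_w)$ is a product for every $k$, whenever each $g_w$ has the form $x^j$ or $x^j(1+rx)$ with $j\ge1$. Then $T$ has independent increments.*

*Proof.* Fix $k\ge2$, and let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors. By hypothesis and the definition of an urn kernel,

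$$Tx^n=C_n\prod_wf_{n,w}(x_w),$$

where $C_n>0$ and $f_{n,w}$ is monic of degree $n_w$.

We first show that $f_{n,w}$ depends on $n$ only through $n_w$. Let $H_n=\prod_{w\ge2}f_{n,w}$. The polynomial $Tx^n+rTx^{n+\mathbf e_1}$ is a product, so its coefficients as a polynomial in $x_1$ are all multiples of one polynomial in $x_2,\dots,x_k$. The coefficient of $x_1^{n_1+1}$ is a nonzero multiple of $H_{n+\mathbf e_1}$. The coefficient of $x_1^{n_1}$ is $C_nH_n$ plus a multiple of $H_{n+\mathbf e_1}$. So $H_n$ is proportional to $H_{n+\mathbf e_1}$. Since the factors are monic, $f_{n,w}=f_{n+\mathbf e_1,w}$ for $w\ne1$. The same argument applies to every coordinate.

We next show that $C_n$ factorizes. For $i\ne j$, consider the product $T\big(x^n(1+rx_i)(1+rx_j)\big)$. Expand it in the two factors $f$ that occur for $x_i$ and the two that occur for $x_j$. Each of these pairs is linearly independent, so the coefficient matrix

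$$\begin{pmatrix}C_n&rC_{n+\mathbf e_j}\\ rC_{n+\mathbf e_i}&r^2C_{n+\mathbf e_i+\mathbf e_j}\end{pmatrix}$$

has rank one. All mixed differences of $\log C_n$ therefore vanish, and $C_n$ is a product of functions of the separate $n_w$.

Now fix $B$ and $k$ of its words, and let $P$ be the law of their weights $(a_1,\dots,a_k)$ in $A$. We have shown that $\int a^n\,dP=\prod_wh_w(n_w)$ for some functions $h_w$, whenever all $n_w\ge1$. Let $P'$ be the probability measure proportional to $a_1\cdots a_k\,P(da)$. For all $e\ge0$,

$$\int a^e\,dP'=\prod_w\frac{h_w(e_w+1)}{h_w(1)}.$$

A measure on $[0,1]^k$ is determined by its moments, so $P'$ is a product measure. The weights are almost surely positive, so $P$ is proportional to $P'(da)/(a_1\cdots a_k)$. It is a product measure as well. ∎

**The hard case of Theorem 1.** Let $\ell$ be the smallest level in $\{2,\dots,L-1\}$ whose kernel lacks independent increments. If there is none, let $\ell=L$, in which case $T_L$ is not separable.

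In either case some subtree with top node at level $\ell$ has a message that is not a product. If $\ell=L$, a suitable leaf is such a subtree. If $\ell<L$, attach singles and pairs of level $\ell+1$ to one node. Up to a constant, the product of their messages can be any polynomial in the hypothesis of Lemma 5, with $r=r_{\ell+1}$. By the lemma, $T_\ell$ sends one of these to a polynomial that is not a product.

Extend this subtree by a path up to level 2. Each kernel on the path has independent increments, so it acts on every variable by one univariate operator. That operator preserves degrees and is therefore invertible. Its inverse, applied to every variable, maps products to products. Hence the message at level 2 is not a product, and Proposition 3 applies. ∎

## 7 Application to standard hierarchies

### 7.1 Species sampling models

No normalized urn kernel has independent increments. Indeed, let $B$ have two atoms. Independent weights with sum one are constant, which would give $F_{(2)}(x)=x$, contrary to $F_{(2)}(0)>0$. By Theorem 1, every normalized hierarchy in our class with $L\ge3$ is #P-hard. For $L=2$ we must identify the separable kernels. The following lemma is proved in the Appendix.

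**Lemma 6.** *A species sampling kernel with infinitely many atoms is separable if and only if it is a Dirichlet kernel.*

Together with Theorem 1 it gives the following classification.

**Theorem 7.** *Consider a hierarchy as in Sec. 3, with a Gibbs-type root and species sampling kernels with infinitely many atoms. Exact computation of the marginal likelihood is tractable if $L=2$ and $T_2$ is a Dirichlet kernel. It is #P-hard in every other case.*

The likelihood is a product of at most $N$ predictive probabilities. In the hard cases, exact prediction of one more observation is therefore #P-hard too.

The hard instances can have very small groups. For the three-level hierarchical Dirichlet process, take as gadget a node with two leaves, each containing two observations of its own word. In the basis $(cx)_1,(cx)_2$ for each variable, Eq. (2) gives a coefficient matrix whose determinant is proportional to

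$$\frac1{(c)_2(c)_4}-\frac1{(c)_3^{\,2}}\ne0.$$

So for any fixed rational concentrations, hardness holds with at most two leaves per middle node and at most two observations per leaf.

For two levels and a Pitman–Yor kernel with discount $\delta>0$ and concentration $\theta$, put $u_i=(\theta+i\delta)/(1-\delta)$. Then $F_{(2,2)}$ is proportional to $1+u_2(x_1+x_2)+u_2u_3x_1x_2$. This is not a product, since $u_3>u_2>0$. Groups of at most four observations suffice.

Each of these hard models has a tractable counterpart, obtained by replacing its kernels with the generalized beta kernels of Sec. 2. The weight of each individual word then has the same transition law as before. Only the dependence between words has been removed.

### 7.2 Random concentration parameters

Thibaux and Jordan [19] chose the topic concentration by cross-validation. Suppose instead that each topic draws its own concentration $c$ independently from a prior. The result is again a hazard urn kernel. With $\kappa=1/(1+c)$,

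$$F_{(2,2)}(x_1,x_2)=E\big[(\kappa+(1-\kappa)x_1)(\kappa+(1-\kappa)x_2)\big].$$

Its coefficient matrix has determinant $\mathrm{Var}(\kappa)$. So for every nondegenerate prior satisfying the computability assumption of Sec. 3, Eq. (5) is #P-hard with only two levels.

For a two-point prior even rough approximation is hard, provided the data may record some absences. A recorded absence of word $w$ from a document at leaf $v$ contributes a factor $1-A_v(\{\omega_w\})$ to Eq. (5). Entries that are not recorded contribute nothing.

**Proposition 8.** *Consider a two-level hierarchical beta process with rational root parameters, in which each topic chooses between two distinct positive rational concentrations by an independent fair coin. For partially recorded presences and absences, approximating $Z$ within a factor of two is NP-hard.*

*Proof.* Let $\kappa_0<\kappa_1$ be the two values of $\kappa$, and let $s_j\in\{0,1\}$ be the choice of topic $j$. Give each topic two documents. A word of root weight $x$ appears in both with probability $h_s(x)=x(x+\kappa_s(1-x))$. It appears in neither with probability $h_s(1-x)$, and in the first only with probability $(1-\kappa_s)x(1-x)$. Given all the $s_j$, the moment formula for Poisson processes makes $Z$ a product over words of integrals against $\gamma\nu$.

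Let $W_{ss'}=\gamma\int h_s(x)h_{s'}(1-x)\,\nu(dx)$. The ratio $h_1(x)/h_0(x)$ is strictly decreasing in $x$, and $h_1(1-x)/h_0(1-x)$ is strictly increasing. They are thus negatively correlated under the law proportional to $h_0(x)h_0(1-x)\nu(dx)$. This says that

$$\Delta=\log\frac{W_{01}W_{10}}{W_{00}W_{11}}>0.$$

Given a graph on $J$ vertices, create one topic per vertex. For each edge $ij$, create $J^2$ words present in both documents of $i$ and absent from both documents of $j$, and $J^2$ words with the roles reversed. One word of each kind together contribute

$$W_{s_is_j}W_{s_js_i}=W_{00}^2\,(W_{11}/W_{00})^{s_i+s_j}\,e^{\Delta\mathbf 1\{s_i\ne s_j\}}.$$

It remains to cancel the middle factor. A word recorded only at topic $j$ favors $s_j=1$ by a fixed ratio if it is in both documents. It favors $s_j=0$ by a fixed ratio if it is in the first only. Adding $O(J^3)$ words of the appropriate kind cancels the middle factors at $j$ up to a bounded factor.

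Summing over the $2^J$ choices now gives

$$\log Z=C+\Delta J^2\,\mathrm{maxcut}+O(J),$$

where $C$ is efficiently computable. For large $J$, a factor-two approximation of $Z$ determines the size of a maximum cut, which is NP-hard to compute [8]. ∎

## 8 Conclusions

For hierarchies of urn kernels with a Gibbs-type or stable-beta root, independent increments are more than a convenience. Unless every #P problem can be solved in polynomial time, exact inference requires them at every level strictly between the root and the leaves. At the leaves separability is enough, and the Dirichlet process is the only separable species sampling kernel with infinitely many atoms. This explains why the hierarchical Dirichlet process is tractable with two levels and not with three, while the hierarchical beta process is tractable at every depth.

The results have limits. Theorems 1 and 7 concern high-precision computation with a growing vocabulary, and they do not rule out Monte Carlo approximation. Proposition 8 does so for one family of models. For feature models our hardness results use partially recorded data, whereas the algorithm of Theorem 2 handles complete documents. Finally, Lemma 4 relies on the two forms in Eq. (4), and we have not treated other roots or kernels without polynomial moments.

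## 9 Appendix

### 9.1 Separable species sampling kernels

We prove Lemma 6. The Dirichlet kernel is separable by Eq. (2). Conversely, let a species sampling kernel with partition probability function $p$ be separable. In this appendix $N$ is the number of elements of a partition, and $1^j$ stands for $j$ blocks of size one. Put

$$u_{N,m}=p(m,1^{N-m})/p(1^N).$$

Let $|n|=N$. By Eq. (3), the constant term of $F_n$ is $p(n)$ and its top coefficient is $p(1^N)$. The coefficient of degree zero in $x_w$ and top degree in the other variables is $p(n_w,1^{N-n_w})$. Since $F_n$ is a product,

$$p(n)=p(1^N)\prod_wu_{N,n_w}. \tag{13}$$

Partitions of product form were classified by Kerov [12] and by Gnedin and Pitman [9], for block weights that do not depend on $N$. In Eq. (13) they may depend on $N$, so we argue directly, using the same addition rule

$$p(n)=p(n,1)+\sum_wp(n+\mathbf e_w).$$

Fix $N$ and let

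$$\rho_N=\frac{p(1^N)}{p(1^{N+1})},\qquad \xi_m=\frac{u_{N,m}}{u_{N+1,m}},\qquad \zeta_m=\frac{u_{N+1,m+1}}{u_{N+1,m}}.$$

Then $\xi_1=1$, and the addition rule becomes

$$\rho_N\prod_w\xi_{n_w}=1+\sum_w\zeta_{n_w}. \tag{14}$$

For $N\ge4$, apply Eq. (14) to $j$ blocks of size two and $N-2j$ singletons, with $j=0,1,2$. The left side is geometric in $j$ and the right side is affine. Taking the second difference gives $\rho_N(\xi_2-1)^2=0$. So $u_{N,2}$ has the same positive value for all $N\ge4$. Call it $1/c$. For $N\ge4$ we then have $\zeta_1=1/c$ and $\rho_N=1+N/c$.

We claim that

$$u_{N,m}=(m-1)!\,c^{1-m}\qquad\text{for } m\ge2 \text{ and } N\ge m+2.$$

The case $m=2$ has just been proved. Suppose the claim holds for $m$, and let $N\ge m+2$. Then $\xi_m=1$, and Eq. (14) for $(m,1^{N-m})$ gives $\zeta_m=m/c$. Hence $u_{N+1,m+1}=m!\,c^{-m}$, which is the claim for $m+1$.

Let $p_c(n)=c^k\prod_w(n_w-1)!/(c)_N$ be the partition probability function of the Dirichlet process. It has the same ratios $\rho_N$ for $N\ge4$, and the same $u_{N,m}$ in the range of the claim. By Eq. (13), there is one constant $C$ such that $p=Cp_c$ on all partitions of $N\ge4$ elements whose blocks have size at most $N-2$.

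The remaining partitions have total probability $p(N)+Np(N-1,1)$. The first term is $E\sum_jP_j^N$, which tends to zero because $\max_jP_j<1$ almost surely. The sequence $p(N-1,1)=p(N-1)-p(N)$ is summable, and it is nonincreasing by the addition rule. So the second term tends to zero as well. The same holds for $p_c$.

It follows that $C=1$, and that the total variation distance between the two laws on partitions of $N$ elements tends to zero. Restricting to any fixed number of elements gives $p=p_c$. By Eq. (3), the kernel is the Dirichlet kernel with concentration $c$. ∎
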